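# The Proximal Step of the $\ell_{1\text{-}2}$ Total Variation Is Not a Consistent Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying the $\ell_{1\text{-}2}$-regularizer to the image gradient gives the nonconvex total variation $\mathrm{TV}_{1\text{-}2}$. Work on this model has concentrated on minimizing it quickly. In this paper, we ask what an exact minimizer looks like on a large $n\times n$ image. We show that every bounded image of bounded variation lies within mean squared error $O(n^{-1/2})$ of an image on which the regularizer vanishes. This rate is sharp, and for smooth images we find the exact order of the error at every regularization parameter $\lambda\ge1$. Under Gaussian noise and for $\lambda=o(n)$, the mean squared error converges to a curve that does not depend on the image and stays above one seventh of the noise variance. Larger parameters do not give consistency either. We further show that consistency is restored by averaging the regularizer over mirror images, and that it holds in every dimension $d\ge3$.

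## I. Introduction

Image denoising is commonly posed as the proximal step

$$\mathrm{prox}_{\lambda g}(y)=\arg\min_x\ \tfrac12\|x-y\|^2+\lambda g(x),\tag{1}$$

where $y=u+\sigma\xi$ is the observation, $u$ is the clean $n\times n$ image, and $\xi$ has independent standard Gaussian entries. The classical regularizer $g$ is the total variation (TV) [1].

The $\ell_{1\text{-}2}$-regularizer [2] suggests a nonconvex alternative. Lou, Zeng, Osher and Xin [3] subtracted $\alpha$ times the isotropic TV from the anisotropic TV, with $\alpha\in[0,1]$. Yao, Kwok and Guo [4] took $\alpha=1$, which gives $\mathrm{TV}_{1\text{-}2}$. They obtained the $\ell_{1\text{-}2}$ proximal step in closed form (see also [5]) and built a fast denoising solver on it. The family has since been applied to other noise models [6].

Statistical guarantees exist for both ingredients of this model. Convex TV denoising is consistent, meaning that its mean squared error (MSE) tends to zero as $n$ grows, and detailed rates are known [7], [8]. For sparse vectors, global minimizers of the $\ell_{1\text{-}2}$ problem satisfy oracle inequalities [9]. However, for $\mathrm{TV}_{1\text{-}2}$ denoising, the results we know concern only convergence to critical points. They leave open whether solving (1) exactly would remove the noise.

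In this paper, we show that it would not. The key observation is that $\mathrm{TV}_{1\text{-}2}$ charges only one type of corner, and that such corners can be removed by attaching lines one pixel wide. Let $\hat x$ be any global minimizer. We prove the following.

1. Without noise, if $u$ has values in $[0,1]$ and $\mathrm{TV}(u)=O(n)$, the MSE of $\hat x$ is $O(n^{-1/2})$ for every $\lambda$. Thus even infinite regularization leaves the image almost unchanged (Theorem III.2).
2. Without noise, for a smooth image whose partial derivatives have a positive product somewhere, the MSE has exact order $\min\{(\lambda/n^2)^{2/3},n^{-1/2}\}$ for $\lambda\ge1$ (Theorem III.6).
3. With noise, if $\mathrm{TV}(u)=O(n)$ and $\lambda=o(n)$, the MSE is $\sigma^2\kappa(\lambda/\sigma)+o(1)$. The curve $\kappa$ does not depend on $u$, and its infimum lies between $1/7$ and $0.52$. The limiting gain over the noisy input is therefore below $8.5$ dB (Theorem IV.5).
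4. No choice of $\lambda\in[0,\infty]$ is consistent, even one made with knowledge of $u$ (Theorem IV.6).

Section II reviews the model and the results we use. Sections III and IV treat clean and noisy images, respectively. Section V covers the penalized model of [4], consistent variants and periodic boundaries, and Section VI concludes.

**Notation:** Pixels form the grid $\Lambda=\{0,\dots,n-1\}^2$. The vector $e_1$ points east, $e_2$ points north, and $\delta=e_1-e_2$. The differences $\mathcal D_hx(p)=x(p+e_1)-x(p)$ and $\mathcal D_vx(p)=x(p+e_2)-x(p)$ are set to zero when the neighbor is missing. We write $\mathrm{TV}(x)=\|\mathcal D_hx\|_1+\|\mathcal D_vx\|_1$. The Euclidean norm is $\|\cdot\|$, its restriction to a set $Q$ is $\|\cdot\|_Q$, and the MSE of $x$ is $\|x-u\|^2/n^2$. Positive constants $c,C$ may change from line to line.

## II. Review

### A. The $\mathrm{TV}_{1\text{-}2}$ Model

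We abbreviate $\mathrm{TV}_{1\text{-}2}$ to $R$, so that

$$R(x)=\sum_{p\in\Lambda}\phi\big(\mathcal D_hx(p),\mathcal D_vx(p)\big),\qquad \phi(a,b)=|a|+|b|-\sqrt{a^2+b^2}.$$

The function $\phi$ is nondecreasing and $1$-Lipschitz in each of $|a|$ and $|b|$. As $\phi(a,0)=0$ and $\phi(1,1)>1/2$,

$$\tfrac12\min(|a|,|b|)\le\phi(a,b)\le\min(|a|,|b|).\tag{2}$$

The regularizer also has the following properties.

- **(R1)** $R\ge0$, and $R(tx)=tR(x)$ for $t\ge0$.
- **(R2)** $|R(x)-R(x')|\le\mathrm{TV}(x-x')$.
- **(R3)** $R(x)\ge\sum_QR(x|_Q)$ for any disjoint square subgrids $Q$.

Let $\mathcal Z=\{x:R(x)=0\}$. For $\lambda=\infty$, we read $\lambda R$ as the constraint $x\in\mathcal Z$. Comparison with points of $\mathcal Z$ shows that every $\hat x\in\mathrm{prox}_{\lambda R}(y)$ satisfies

$$\|\hat x-y\|^2+2\lambda R(\hat x)\le\mathrm{dist}(y,\mathcal Z)^2.\tag{3}$$

### B. Results for Convex Regularizers

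For $g=\mathrm{TV}$ and suitable $\lambda$ of order $\sigma\log n$, the MSE is at most of order $(\sigma\mathrm{TV}(u)+\sigma^2)n^{-2}\log^2n$ with high probability [7]. Continuum limits of discrete total variations are obtained in [10] from a coarea formula and coercivity, both of which fail for $R$. The tool closest to ours is Bellec's noise barrier [11], which bounds the error from below when $g$ is a seminorm. Section IV-A adapts it to $R$.

### C. Haar Approximation and Random Walks

We use two classical results. The first is the theorem of Cohen, DeVore, Petrushev and Xu, applied to functions that are constant on pixels.

**Proposition II.1 ([12]).** *Let $n$ be a power of two. Let $\bar u$ retain the mean of $u$ and its $N\ge1$ largest coefficients in the orthonormal bivariate Haar basis. Then $\|u-\bar u\|^2\le C\,\mathrm{TV}(u)^2/N$, with $C$ absolute.*

The second combines Sparre Andersen's arcsine law and Kac's formula.

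**Proposition II.2 ([13], [14]).** *Let $X_0=0,X_1,\dots,X_m$ be a random walk with standard Gaussian steps, and let $J$ be the position of its maximum. With $\beta_t=\binom{2t}{t}4^{-t}$,*

$$\mathbb P(J=t)=\beta_t\beta_{m-t},\qquad \mathbb EX_J=\frac1{\sqrt{2\pi}}\sum_{r=1}^m r^{-1/2}.$$

## III. Proximal Step on Clean Images

Call a pixel a *corner* of $x$ if its east and north neighbors both exist and both differ from it in value. By (2), $\mathcal Z$ consists of the images without corners.

For example, a bright square inside a dark background has exactly one corner, its northeast pixel. Prolonging the last column of the square to the top of the image removes this corner and changes fewer than $n$ pixels. To remove many corners, we need lines that do not cross. The following notion arranges this.

A labeling $h$ of a set of pixels is *monotone* if $h(p+e_2)\le h(p)$ and $h(p)\le h(p+e_1)$, each whenever both sides are defined. An image is *$M$-ordered* if it equals $\chi\circ h$ for some function $\chi$ and some monotone $h$ with values in $\{0,\dots,M\}$.

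### A. Upper Bound

We first separate the level lines of a monotone labeling by shifting the $r$th one by $r\delta$. This is the usual device for turning plane partitions into nonintersecting paths [15].

**Lemma III.1.** *Let $\bar u=\chi\circ\bar h$ be $M$-ordered on $\Lambda$, where $\chi$ has values in $[0,1]$. There is $z\in\mathcal Z$ with the following properties.*

*(i) For every $u\in[0,1]^\Lambda$,*

$$\|z-u\|^2\le2\|\bar u-u\|^2+2M\,\mathrm{TV}(u)+4Mn.$$

*(ii) If $\bar h$ is constant on the northeast square of side $m>M$, then $z=\bar u$ on the northeast square of side $m-M$.*

*Proof.* Extend $\bar h$ to $\mathbb Z^2$ by clamping both coordinates to $[0,n-1]$. It remains monotone. Define

$$h(p)=\max\{r\in\{0,\dots,M\}:\bar h(p-r\delta)\ge r\},\qquad z=\chi\circ h.$$

Since $\bar h(p-r\delta)-r$ decreases strictly in $r$, for every integer $r\ge0$ we have

$$h(p)\ge r\iff\bar h(p-r\delta)\ge r.\tag{4}$$

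Hence $h$ is monotone, and $h(p+\delta)\ge r+1$ implies $h(p)\ge r$. It follows that

$$h(p+e_2)\le h(p)\le h(p+e_1)\le h(p+e_2)+1.\tag{5}$$

So $h$ has no corner, and neither has $z$. By (4), $\bar h(p-r\delta)=r$ implies $h(p)=r$, which gives (ii).

For (i), call $p\in\Lambda$ exceptional if $h(p+\delta)>h(p)$ or $p-M\delta\notin\Lambda$. Each antidiagonal contains at most $2M$ exceptional pixels. Together they contribute at most $4Mn$ to $\|z-u\|^2$.

For any other $p$, put $\psi(p)=p-h(p)\delta\in\Lambda$. Applying (4) at $p$ and at $p+\delta$ gives $\bar h(\psi(p))=h(p)$. Thus $\psi$ is injective, $z(p)=\bar u(\psi(p))$, and

$$|z(p)-u(p)|^2\le2|(\bar u-u)(\psi(p))|^2+2|u(\psi(p))-u(p)|.$$

The first terms sum to at most $2\|\bar u-u\|^2$. We telescope the second terms along antidiagonals. A step from $q+e_2$ to $q+e_1$ is used by at most $M$ pixels $p$, and changes $u$ by at most $|\mathcal D_hu(q)|+|\mathcal D_vu(q)|$. This proves (i). ∎

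**Theorem III.2.** *There is an absolute constant $C$ such that, for all $u\in[0,1]^\Lambda$, $\lambda\in[0,\infty]$ and $\hat x\in\mathrm{prox}_{\lambda R}(u)$,*

$$\|\hat x-u\|^2\le\mathrm{dist}(u,\mathcal Z)^2\le C\big(n+\mathrm{TV}(u)\big)^{3/2}.$$

*Proof.* The first inequality follows from (3). For the second, extend $u$ by reflection to a grid whose side is a power of two below $2n$. This multiplies $\mathrm{TV}(u)$ by at most four. Take $\bar u$ from Proposition II.1.

List the pixels recursively by quadrants, in the order northwest, northeast, southwest, southeast. The position in this list is a monotone labeling. Each Haar wavelet changes value at most five times along the list. Numbering the constant runs of $\bar u$ therefore shows that it is $5N$-ordered. Restricting it to $\Lambda$ and clipping it to $[0,1]$ preserve this property and do not increase the error.

With $t=n+\mathrm{TV}(u)$, Lemma III.1 gives $\mathrm{dist}(u,\mathcal Z)^2\le C(t^2/N+Nt)$. Choose $N=\lceil\sqrt t\,\rceil$. ∎

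### B. Lower Bound

Conversely, an image with few corners is ordered with few labels. The factor two below arises as in the depth-first search argument of [16]. Here the traversal must also be monotone.

**Lemma III.3.** *Let $z$ be an image on the triangle $\{p\in\Lambda:p_1+p_2\le T\}$, where $T\le n-1$. Suppose it has $S$ corners and changes value $b$ times along $p_1+p_2=T$. Then $z$ is $(b+2S)$-ordered.*

*Proof.* List antidiagonal $T$ from west to east. Then insert the pixels of antidiagonals $T-1,\dots,0$ one at a time. Put $p$ immediately after $p+e_2$ if $z(p)=z(p+e_2)$, and immediately before $p+e_1$ otherwise.

Suppose antidiagonal $t+1$ is listed from west to east. Then each $p$ on antidiagonal $t$ lands after $p+e_2$ and before $p+e_1$. Since $p+e_1=(p+\delta)+e_2$, antidiagonal $t$ is also listed from west to east. By induction, the position in the final list is monotone.

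Inserting a corner adds at most two changes of value along the list. Any other pixel is inserted next to an equal value and adds none. Numbering the constant runs gives the required labeling. ∎

The next lemma limits how well an ordered image can follow a ramp.

**Lemma III.4.** *On an $m\times m$ grid, let every eastward and northward increment of $u$ lie in $[1,L]$, and let $z$ be $M$-ordered. Then*

$$\frac{m^4}{M+1}\le128L\|z-u\|^2+8Lm^2.$$

*Proof.* Let $A$ be a nonempty level set of the labeling. Put $s^2=\|z-u\|_A^2/|A|$ and $\ell=4s+1$. The set $A'=\{p\in A:|u(p)-z(p)|\le2s\}$ contains at least $\frac34|A|$ pixels, and at most $\ell$ in each column. Take a westernmost $p$ and an easternmost $q$ in $A'$, and put

$$W=q_1-p_1,\qquad H=\max(p_2-q_2,0).$$

Then $|A|\le\frac43(W+1)\ell$.

If $H>0$, monotonicity forces the rectangle spanned by $p$ and $q$ to lie in $A$, so $(W+1)(H+1)\le|A|$. In all cases, then, $H\le\frac43\ell$. Moreover,

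$$4s\ge u(q)-u(p)\ge W-LH.$$

Hence $W+1\le\frac73L\ell$, and $|A|\le4L\ell^2\le128Ls^2+8L$. Multiply by $|A|$, sum over the level sets, and use $\sum_A|A|^2\ge m^4/(M+1)$. ∎

Together, the two lemmas give a tradeoff between the error and the regularizer.

**Proposition III.5.** *Let every eastward and northward increment of $u$ on $\Lambda$ lie in $[1,L]$, and let $n\ge16L$. If $w\ge1$ and $\|x-u\|\le wn$, then*

$$c_L\frac{n^2}{w^2}\le1+\frac{w^2}{n}+\frac{R(x)}{w},$$

*where $c_L>0$ depends only on $L$.*

*Proof.* Subtract a constant from $u$ and $x$ so that $u(0,0)=0$. Then $p_1+p_2\le u(p)\le L(p_1+p_2)$. At most $16w^2$ pixels satisfy both $p_1+p_2\ge n/2$ and $x(p)<n/4$. So some antidiagonal $T\in[n/2,n-1]$ contains at most $48w^2/n$ of them.

Put $\tilde x=\min(x,n/4)$ and $z=w\lfloor\tilde x/w+\theta\rfloor$, where $\theta$ is uniform on $[0,1)$. For any two pixels,

$$\mathbb P\big(z(p)\ne z(q)\big)\le|x(p)-x(q)|/w.$$

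By (2), we can fix $\theta$ so that $z$ has at most $2R(x)/w$ corners. Along antidiagonal $T$, it changes value at most $96w^2/n$ times. By Lemma III.3, $z$ is $M$-ordered on the triangle, with

$$M\le96w^2/n+4R(x)/w.\tag{6}$$

Let $Q$ be the southwest square of side $m=\lfloor n/(8L)\rfloor\ge n/(16L)$. It lies in the triangle, and $u\le n/4$ on it. Therefore $\|z-u\|_Q\le\|x-u\|+wm\le2wn$. Lemma III.4 gives $m^4/(M+1)\le520Lw^2n^2$, and (6) finishes the proof. ∎

We can now determine how far the proximal step moves a smooth image.

**Theorem III.6.** *Let $f\in C^1([0,1]^2)$ satisfy $\partial_1f\,\partial_2f>0$ at some point, and let $u(p)=f(p/n)$. There are $c,C,n_0$, depending only on $f$, such that for all $n\ge n_0$, $\lambda\in[1,\infty]$ and $\hat x\in\mathrm{prox}_{\lambda R}(u)$,*

$$c\,\omega^2\le\|\hat x-u\|^2\le C\omega^2,\qquad \omega=\min\{(\lambda n)^{1/3},n^{3/4}\}.$$

*Proof.* We first show that

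$$\|\hat x-u\|^2+2\lambda R(\hat x)\le C\omega^2.\tag{7}$$

If $\omega=n^{3/4}$, this follows from (3) and Theorem III.2, after rescaling $f$.

Otherwise, let $x$ be the average of $u$ on blocks of side $\lceil\omega\rceil$. Then $\|x-u\|^2\le C\omega^2$. Each of the $O(n^2/\omega^2)$ blocks has at most one corner, which costs $O(\omega/n)$. So $\lambda R(x)\le C\lambda n/\omega=C\omega^2$, and (7) follows.

Since $\lambda\ge\omega^3/n$, (7) also gives $R(\hat x)\le Cn/\omega$.

For the lower bound, restrict $u$ and $\hat x$ to a subgrid of side $n'\ge cn$ on which both derivatives of $f$ have one sign and are bounded away from zero. Multiply both images by a suitable constant times $n$. We obtain $u'$ and $x'$, where the increments of $u'$ lie in a fixed interval $[1,L]$ and $R(x')\le Cn^2/\omega$.

Fix $\epsilon>0$ and suppose that $\|x'-u'\|\le\epsilon\omega n'$. As $\omega\ge n^{1/3}$, Proposition III.5 applies with $w=\epsilon\omega$ for large $n$. Divide its conclusion by $n^2/\omega^2$ and use $\omega^4\le n^3$. This gives

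$$c/\epsilon^2\le1+C\epsilon^2+C/\epsilon,$$

which is false for a small $\epsilon$ depending only on $f$. Thus $\|x'-u'\|>\epsilon\omega n'$, and $\|\hat x-u\|\ge c\,\omega$. ∎

Taking $\lambda=\infty$ shows that the exponent $3/2$ in Theorem III.2 cannot be lowered.

The sign condition cannot be dropped. For $u(i,j)=(i-j)/n$, the labeling $\lfloor(i-j)/2\rfloor$ satisfies (5), so $\mathrm{dist}(u,\mathcal Z)\le1$. At $\lambda=\infty$, this ramp has MSE at most $n^{-2}$, whereas its mirror image has MSE of order $n^{-1/2}$.

## IV. Proximal Step on Noisy Images

### A. The Limiting Risk Curve

This subsection uses only (R1)–(R3). For use in Section V, we allow any regularizer with these properties on the grids $\{0,\dots,n-1\}^d$, with cubes in (R3). Define

$$G_\lambda(\eta)=\max_v\big\{2\langle\eta,v\rangle-\|v\|^2-2\lambda R(v)\big\}
=\Big(\max_{\|v\|\le1}\{\langle\eta,v\rangle-\lambda R(v)\}\Big)^2.\tag{8}$$

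The two expressions agree by (R1). The second is the square of the noise barrier of [11]. Note that $0\le G_\lambda(\eta)\le\|\eta\|^2$ and $G_\lambda(\sigma\xi)=\sigma^2G_{\lambda/\sigma}(\xi)$.

**Lemma IV.1.** *For $\lambda<\infty$, every $\hat x\in\mathrm{prox}_{\lambda R}(u+\eta)$ satisfies*

$$\big|\,\|\hat x-u\|^2-G_\lambda(\eta)\big|\le4\lambda\mathrm{TV}(u).$$

*Proof.* The vector $\hat v=\hat x-u$ maximizes $\Psi(v)=2\langle\eta,v\rangle-\|v\|^2-2\lambda R(u+v)$. By (R2),

$$|\Psi(\hat v)-G_\lambda(\eta)|\le2\lambda\mathrm{TV}(u).\tag{9}$$

For $t>0$, (R1) and (R2) give $R(u+t\hat v)\le tR(\hat x)+|t-1|\mathrm{TV}(u)$. Hence

$$0\ge\Psi(t\hat v)-\Psi(\hat v)\ge(t-1)\big(\Psi(\hat v)-t\|\hat v\|^2\big)-2\lambda|t-1|\mathrm{TV}(u).$$

Divide by $|t-1|$ and let $t\to1$ from each side. We get $|\Psi(\hat v)-\|\hat v\|^2|\le2\lambda\mathrm{TV}(u)$, which we combine with (9). ∎

For $\tau\in[0,\infty]$, put $\kappa_n(\tau)=n^{-d}\,\mathbb EG_\tau(\xi)$ and $\kappa(\tau)=\inf_n\kappa_n(\tau)$.

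**Lemma IV.2.** *The function $\kappa$ is nonincreasing and continuous on $[0,\infty]$, with $\kappa(0)=1$. Moreover, $\kappa_n\to\kappa$ pointwise, and $\sup_\tau|n^{-d}G_\tau(\xi)-\kappa(\tau)|\to0$ in probability.*

*Proof.* Pack the grid with $\lfloor n/m\rfloor^d$ cubes of side $m$. By (R3), $G_\tau(\xi)$ is at most the sum of its values on the cubes, plus the sum of $\xi(p)^2$ over the leftover pixels. Hence $\limsup_n\kappa_n\le\kappa_m$ for every $m$, so $\kappa_n\to\kappa$.

Each $\kappa_n$ is convex and nonincreasing. So is $\kappa$, which is therefore continuous on $(0,\infty)$. Continuity at $0$ follows from

$$\|\xi\|^2-2\tau\mathrm{TV}(\xi)\le G_\tau(\xi)\le\|\xi\|^2.$$

For fixed $n$ and $\xi$, a maximizer of the first expression in (8) satisfies $\|v\|\le2\|\xi\|$ and $2\tau R(v)\le\|\xi\|^2$. By compactness, $G_\tau\downarrow G_\infty$ as $\tau\to\infty$. Exchanging two infima gives

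$$\inf_{\tau<\infty}\kappa(\tau)=\inf_n\inf_{\tau<\infty}\kappa_n(\tau)=\kappa(\infty).$$

Finally, $\sqrt{G_\tau}$ is $1$-Lipschitz by (8). Its variance is at most one by the Gaussian Poincaré inequality. This gives convergence in probability for each $\tau$. The convergence is uniform because the functions are monotone in $\tau$ and their limit is continuous on $[0,\infty]$. ∎

Thus the least value of $\kappa$ is decided by the zero set alone. The following lemma bounds it from above.

**Lemma IV.3.** *If $\mathcal Z$ is covered by at most $\exp((H+o(1))n^d)$ linear subspaces of dimension $o(n^d)$, then $\kappa(\infty)\le1-e^{-2H}$.*

*Proof.* Put $N=n^d$, and enlarge the subspaces to a common dimension $k=o(N)$ with $k\ge2$. For the projection $P$ onto one of them, $\|P\xi\|^2/\|\xi\|^2$ has the beta distribution with parameters $a=k/2$ and $b=(N-k)/2$. It exceeds a fixed $t\in(0,1)$ with probability at most

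$$\frac{(1-t)^b}{b\,\mathrm B(a,b)}=(1-t)^{N/2}e^{o(N)}.$$

If $t>1-e^{-2H}$, a union bound gives $G_\infty(\xi)\le t\|\xi\|^2$ with probability tending to one. Lemma IV.2 then gives $\kappa(\infty)\le t$. ∎

### B. Fitting Noise at Zero Cost

We return to $\mathrm{TV}_{1\text{-}2}$ in the plane. For $n\ge8$, Algorithm 1 builds a $\pm1$ image that has no corner and is correlated with the noise. Row indices are read modulo $n$, and $A_i=\{j:v(i,j)\ne v(i,j+1)\}$.

> **Algorithm 1:** Column sweep.
>
> 1. Independently of $\xi$, choose $A_0$ uniformly among the sets of $2\lfloor n/8\rfloor$ rows. Fill column $0$ with signs that change exactly at $A_0$.
> 2. For $i=0,\dots,n-2$, and for each pair $a,a'$ of cyclically consecutive elements of $A_i$:
>    - Put $s=v(i,a)$, $m=a'-a-1$ and $X_t=s\sum_{r=1}^t\xi(i+1,a+r)$.
>    - Let $J$ maximize $X_t$ over $0\le t\le m$.
>    - In column $i+1$, give rows $a,\dots,a+J$ the value $s$, and rows $a+J+1,\dots,a'-1$ the value $-s$.
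> 3. Return $v$.

The gaps of $A_i$ evolve as a mass transport model with a factorized steady state, in the sense of [17]. We verify the required invariance directly.

**Proposition IV.4.** *For $\mathrm{TV}_{1\text{-}2}$ in the plane, $1/7<\kappa(\infty)\le1-3^{-2/3}<0.52$.*

*Proof.* *Lower bound:* In Algorithm 1, a pixel that differs from its north neighbor is copied to the east. Hence $v\in\mathcal Z$.

The sets $A_i$ form a Markov chain. It moves from $\{a_k\}$ to $\{b_k\}$, where $a_k\le b_k<a_{k+1}$ cyclically. By Proposition II.2, the transition probability is

$$\prod_k\beta_{b_k-a_k}\,\beta_{a_{k+1}-1-b_k}=\prod_k\beta_{a_k-1-b_{k-1}}\,\beta_{b_k-a_k}.$$

For fixed $\{b_k\}$, the $a_k$ range independently over the intervals $(b_{k-1},b_k]$. Since $\sum_{t=0}^m\beta_t\beta_{m-t}=1$, the sum over $\{a_k\}$ is one. The chain is thus doubly stochastic, and every $A_i$ is uniformly distributed.

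A pair $a,a'$ contributes $s\xi(i+1,a)+2X_J-X_m$ to $\langle v,\xi\rangle$. By Proposition II.2, the conditional mean of this contribution is $\sqrt{2/\pi}\sum_{r=1}^mr^{-1/2}$. Summing over pairs and columns gives

$$\mathbb E\langle v,\xi\rangle=n(n-1)\sqrt{2/\pi}\sum_{r=1}^{n-1}r^{-1/2}\,\mathbb P(0\in A_0;\ 1,\dots,r\notin A_0).$$

For fixed $r$, the last probability tends to $\frac14(\frac34)^r$. As $\|v\|=n$ and $\pm v\in\mathcal Z$, we have $G_\infty(\xi)\ge\langle v,\xi\rangle^2/n^2$. Jensen's inequality and Fatou's lemma give

$$\kappa(\infty)\ge\frac1{8\pi}\Big(\sum_{r\ge1}\frac{(3/4)^r}{\sqrt r}\Big)^2>\frac{1.9^2}{8\pi}>\frac17.$$

Here the first twenty terms of the series already sum to more than $1.9$.

*Upper bound:* For any $x\in\mathcal Z$, now put $A_i=\{j\le n-2:x(i,j)\ne x(i,j+1)\}$. For $i,j\le n-2$, we have $x(i,j)=x(i+1,j)$ if $j\in A_i$, and $x(i,j)=x(i,j+1)$ otherwise. So the sequence $(A_i)$ places $x$ in a subspace of dimension $2n-1$. We count these sequences.

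If $a<a'$ are consecutive in $A_i$, then

$$x(i+1,a)=x(i,a)\ne x(i,a')=x(i+1,a').$$

Hence $A_{i+1}$ meets $[a,a')$. Call its first element in each such interval old. Call all other elements of the sets $A_i$ new. The number of new elements is at most

$$|A_0|+\sum_{i=0}^{n-2}\big(|A_{i+1}|-|A_i|+1\big)\le2n,$$

so they can be chosen in $e^{O(n\log n)}$ ways.

Given $A_i$, the number of choices for the old elements of $A_{i+1}$ is at most the product of the interval lengths. This is at most $3^{n/3}$, because $\ell\le3^{\ell/3}$ for all integers $\ell\ge1$. Lemma IV.3 applies with $H=\frac13\log3$. ∎

### C. Inconsistency

We now obtain the risk of the exact proximal step.

**Theorem IV.5.** *Let $\sigma>0$, and let $\hat x_\lambda$ be any point of $\mathrm{prox}_{\lambda R}(u+\sigma\xi)$.*

*(i) For every $n$, every $u$ and every $\lambda<\infty$,*

$$\mathbb E\|\hat x_\lambda-u\|^2\ge\sigma^2n^2/7-4\lambda\mathrm{TV}(u).$$

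*(ii) If $u=u_n$ and $\bar\lambda_n\mathrm{TV}(u_n)=o(n^2)$, then*

$$\sup_{0\le\lambda\le\bar\lambda_n}\Big|\frac{\|\hat x_\lambda-u_n\|^2}{n^2}-\sigma^2\kappa(\lambda/\sigma)\Big|\to0$$

*in probability, where $1/7<\inf\kappa<0.52$.*

*Proof.* For (i), take expectations in Lemma IV.1 and use $\kappa_n(\lambda/\sigma)\ge\kappa(\infty)>1/7$. Part (ii) combines Lemma IV.1, Lemma IV.2 and Proposition IV.4. ∎

This also constrains approximate solvers. In the setting of (ii), (9) shows that the minimum in (1) is

$$\tfrac12\big(1-\kappa(\lambda/\sigma)+o(1)\big)\sigma^2n^2.$$

Any estimate with vanishing MSE has objective at least $\frac12(1-o(1))\sigma^2n^2$. A consistent solver must therefore miss the optimal value by an asymptotic factor of at least $7/6$. This does not conflict with the experiments of [3], [4], whose solvers seek critical points at a fixed resolution.

The next theorem removes the restriction on $\lambda$.

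**Theorem IV.6.** *Let $f:[0,1]^2\to[0,1]$ be Riemann integrable and continuous at $(1,1)$. Let $u(p)=f(p/n)$ and $y=u+\sigma\xi$, with $\sigma>0$. There is $c=c(f,\sigma)>0$ such that, with probability tending to one,*

$$\|x-y\|\le\mathrm{dist}(y,\mathcal Z)\quad\Longrightarrow\quad\|x-u\|^2\ge cn^2.$$

*In particular, this bound holds simultaneously for all $\lambda\in[0,\infty]$ and all $x\in\mathrm{prox}_{\lambda R}(y)$.*

*Proof.* Choose $\rho\in(0,1)$ such that $|f-f(1,1)|\le\sigma/20$ on $K=[1-\rho,1]^2$, and fix $\epsilon>0$. Take a product partition of the unit square with a cut at $1-\rho$ in each direction, and merge the cells inside $K$.

Number the cells to the west of the vertical cut first, taking columns from west to east and each column from north to south. Number $K$ next, and then the cells below it in the same manner. This labeling is monotone.

Let $\bar u$ equal $f(1,1)$ on $K$, and a value of $f$ on each other cell. If the partition is fine enough, then outside $K$ the distance from $\bar u$ to $u$ is at most $\epsilon n$ for large $n$.

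The number of cells does not depend on $n$. Lemma III.1, with $\bar u$ in place of $u$, gives $z\in\mathcal Z$ with $\|z-\bar u\|^2=O(n)$. It also gives $z=f(1,1)$ on a northeast square of side $m+1$ inside $K$, where $m=\rho n-O(1)$.

Let $Q$ be the northeast square of side $m$. Among the images on $Q$ without corners, let $v$ be nearest to $\sigma\xi|_Q$. Obtain $z'$ by adding $v$ to $z$ on $Q$. A pixel just west of $Q$ still agrees with its north neighbor, and a pixel just south of $Q$ with its east neighbor, whenever these exist. Hence $z'\in\mathcal Z$.

By Lemma IV.2 and Proposition IV.4, with probability tending to one,

$$\|v-\sigma\xi\|_Q^2=\sigma^2\big(\|\xi\|_Q^2-G_\infty(\xi|_Q)\big)\le\tfrac67\sigma^2m^2.$$

The triangle inequality and the law of large numbers then give

$$\|z'-y\|_Q\le\big(\sqrt{6/7}+\tfrac1{20}\big)\sigma m\le0.98\,\sigma\rho n,$$

$$\|z'-y\|_{\Lambda\setminus Q}\le\big(\sigma\sqrt{1-\rho^2}+\epsilon+o(1)\big)n.$$

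For small enough $\epsilon$, it follows that $\mathrm{dist}(y,\mathcal Z)^2\le(1-\rho^2/30)\sigma^2n^2$. Since $\|y-u\|=(1+o(1))\sigma n$ and $\|x-u\|\ge\|y-u\|-\|x-y\|$, the implication follows. The last assertion follows from (3). ∎

## V. Extensions

### A. The Penalized Model

The solver of [4] works with the problem

$$\min_{x,W}\ \tfrac12\|x-y\|^2+\lambda\sum_p\phi(W(p))+\frac\mu2\big\|W-(\mathcal D_hx,\mathcal D_vx)\big\|^2,$$

where $W(p)\in\mathbb R^2$ and $\mu>0$. The last two terms are nonnegative. They vanish when $x\in\mathcal Z$ and $W$ is the gradient of $x$. So every global minimizer satisfies $\|x-y\|\le\mathrm{dist}(y,\mathcal Z)$, and Theorems III.2 and IV.6 apply for all $\lambda$ and $\mu$.

### B. Consistent Variants

Nonconvexity alone does not cause the inconsistency. The following variants remain nonconvex in general, but have much smaller zero sets.

**Proposition V.1.** *Let $R$ be one of the following regularizers:*

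1. *the anisotropic TV minus $\alpha$ times the isotropic TV, for fixed $\alpha\in[0,1)$;*
2. *in the plane, the average of $\mathrm{TV}_{1\text{-}2}$ over $x$, its horizontal and vertical mirror images, and its half turn;*
3. *in dimension $d\ge3$, the sum over pixels of $\|\nabla x(p)\|_1-\|\nabla x(p)\|_2$, with forward differences.*

*Then $\kappa(\infty)=0$. Consequently, if $\lambda_n\to\infty$ and $\lambda_n\mathrm{TV}(u_n)=o(n^d)$, every choice of $\hat x\in\mathrm{prox}_{\lambda_nR}(u_n+\sigma\xi)$ satisfies $n^{-d}\|\hat x-u_n\|^2\to0$ in probability.*

*Proof.* For $\alpha\in[0,1]$, the function $\|a\|_1-\alpha\|a\|_2$ is nondecreasing and $1$-Lipschitz in each $|a_i|$. So (R1)–(R3) hold in all three cases. By Lemmas IV.1–IV.3, it suffices to cover $\mathcal Z$ with $H=0$.

In case 1, $R\ge(1-\alpha)\mathrm{TV}$, so $\mathcal Z$ consists of the constants.

In case 2, no pixel of $x\in\mathcal Z$ differs from both a horizontal and a vertical neighbor. If two horizontally adjacent pixels differ, induction shows that both of their columns are constant. A vertical jump likewise forces two constant rows with different values. These two events cannot occur together. Thus $x$ depends on only one coordinate, and $\mathcal Z$ is a union of two subspaces of dimension $n$.

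In case 3, let $x\in\mathcal Z$. At a pixel with all $d$ forward neighbors, at most one of them differs from it. Hence $x(p)$ is the median of $x(p+e_1)$, $x(p+e_2)$ and $x(p+e_3)$. There are $k\le dn^{d-1}$ remaining boundary pixels. Fix an ordering that sorts their values. By backward induction, each $x(p)$ equals the value at a boundary pixel determined by this ordering. So $\mathcal Z$ is covered by $k!=e^{o(n^d)}$ subspaces of dimension at most $k$. ∎

### C. Periodic Boundaries

Theorem III.6 and the floor $\sigma^2/7$ persist with periodic differences.

For the floor, Lemma IV.1 holds with the periodic TV, and the output of Algorithm 1 has periodic regularizer at most $4n$. Insert $v/n$ into the second expression in (8). The calculation in Proposition IV.4 then gives $\liminf n^{-2}\mathbb E\|\hat x-u\|^2>\sigma^2/7$ whenever $\lambda=o(n)$ and $\mathrm{TV}(u)=O(n)$.

For Theorem III.6, the periodic regularizer is larger than $R$, so only (7) needs checking. The block average incurs an extra cost of $O(1)$, which is absorbed by $Cn/\omega$.

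When $\omega=n^{3/4}$, we use a construction modeled on Kolmogorov's superpositions [18]. Let $k=\lfloor n^{1/4}\rfloor$. Choose $a,b:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$, each increasing by $2k^2$ over a period $n$, such that

$$a(i)=2\lfloor ki/n\rfloor,\qquad b(j)=2k\lfloor kj/n\rfloor$$

on $\{0,\dots,n-1\}$, apart from at most $2k^2$ indices each. For large $n$, this is done by spreading each jump over the end of the preceding block.

The labeling

$$h(i,j)=\big\lfloor(a(i)-b(j))/2\big\rfloor\bmod k^2$$

is periodic. It is unchanged by an east step if $a(i)-b(j)$ is even, and by a north step otherwise. So it has no corner. Outside $O(k^2n)$ pixels, it gives distinct labels to the $k^2$ blocks. Assigning to each label a value of $u$ from its block gives squared error $O(n^2/k^2+k^2n)=O(n^{3/2})$, as required.

## VI. Conclusion

We described the exact proximal step of $\mathrm{TV}_{1\text{-}2}$ at high resolution. Its zero set approximates bounded images of bounded variation at the sharp MSE rate $n^{-1/2}$, and captures a fixed fraction of white noise. As a result, exact minimization is inconsistent for every choice of the parameter. A weight $\alpha<1$, an average over mirror images, or a third dimension each restores consistency.

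Two questions remain for future work. One is the exact value of $\kappa(\infty)$. The other is the risk of the particular critical points reached by the solvers of [3], [4].
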